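# Safe Training Subset Selection for Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision pipelines often discard the examples whose pseudolabels disagree with those of their nearest neighbors. This cleans the labels, but it also shifts the inputs and can change which classifier is best. We ask which rules for deleting or relabeling examples from their neighbors' labels are *safe*, meaning that they never change the answer for any hypothesis class. We classify all such rules in the large-sample limit, for any number of classes and neighbors. Safe rules obey an exact tradeoff: keeping a fraction $\beta$ of the data amplifies the signal by at most $1/\beta$, so relabeling alone gains nothing. A one-line *cancellation* rule is optimal and needs no noise rates. The cut statistic is unsafe on every nondegenerate distribution once it uses $K\ge4$ neighbors. For symmetric binary problems we find the exact factor by which it can inflate the best error in a class: about $4.74$ at $K=20$, and asymptotically $K/\ln K$. We also give finite-sample guarantees for cancellation, including for cross-entropy training.

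## 1 Introduction

Lang, Vijayaraghavan, and Sontag [1] showed that weakly supervised models improve when trained on a subset chosen by the *cut statistic* [2], which favors examples whose neighbors share their pseudolabel. They explain this with a tradeoff between precision and coverage. Their analysis has two conditionally independent views of the data. The first determines the pseudolabels and the selection, and the end model sees only the second. Their experiments, however, compute neighbors in the end model's own representation.

This difference matters. Selection in the end model's view thins out some regions of its input space more than others. If the hypothesis class cannot fit every region, the best classifier for the subset may be a poor classifier for the task, even with infinite data and accurate labels. So we ask:

> Can a rule that looks at neighbors in the end model's representation remove label noise without changing which classifier is best? If so, how much can it remove?

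Theorem 1 determines all safe rules and their exact frontier between coverage and signal. The optimal rule does not try to decide which labels are wrong. It deletes, from each neighborhood, a largest portion on which every prediction performs at chance. Theorem 2 bounds the damage done by the cut statistic, with a sharp constant that is independent of $\beta$, the noise rate, and the hypothesis class. Theorem 3 shows what cancellation buys on a finite sample. With sufficiently large and homogeneous neighborhoods, a selected weak label is as useful in the generalization bound as a true label, and convex losses regain their noise-free guarantee.

## 2 Background

There are $C\ge2$ classes. Let $X\in\mathbb R^d$ be the end model's representation, $Y$ the true label, and $\hat Y$ the pseudolabel, which may be an abstention $\varnothing$. Write $P_y$ and $\hat P_y$ for the laws of $X$ given $Y=y$ and given $\hat Y=y$. On the covered set $\{\hat Y\neq\varnothing\}$, let $\mu$ be the law of $X$, and let
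$$q_y(x)=\mathbb P[\hat Y=y\mid X=x],\qquad \pi_y=\mathbb P[\hat Y=y]>0 .$$
Thus $d\hat P_y=(q_y/\pi_y)\,d\mu$. As in [1], we measure balanced error:
$$\mathrm{err}(f)=\frac1C\sum_yP_y[f\ne y],\qquad \mathrm{adv}(f)=\kappa-\mathrm{err}(f),\qquad \kappa=1-\frac1C .$$
Here $\mathrm{adv}(f)$ is the advantage over chance. A subscript, as in $\mathrm{adv}_{\hat P}$, means that other class-conditional laws replace the $P_y$.

**Assumption 1.** For some $\theta\in(0,1]$, the signed measure $S=\hat P_y-\theta P_y$ does not depend on $y$.

We assume this throughout. For two classes it follows from the assumptions of [1], with $\theta=1-\alpha-\gamma$, where $\alpha$ and $\gamma$ are the error rates of the two pseudolabels. For more classes it holds, for example, with balanced classes and uniform label noise. It implies $\mathrm{adv}_{\hat P}=\theta\,\mathrm{adv}$, the identity of [3, 4]. So the full pseudolabeled set ranks classifiers correctly, with its signal reduced by the factor $\theta$.

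We also use
$$r(p)=\min_y\frac{p_y}{\pi_y},\qquad \sigma^2=\sum_y\frac1{\pi_y},\qquad D=1-\int\min_y dP_y\le1 .$$
For two classes, $D$ is the total variation distance between the classes. Assumption 1 gives $\mathbb E\,r(q(X))=1-\theta D$.

**Related Work.** Filtering by neighbors goes back to Wilson [5]. Bahri et al. [6] show that, with a growing number of neighbors, the retained labels agree with the Bayes classifier. Shubham et al. [7] combine this with the bound of [1] to study the cut statistic when the true label is a function of the input. Cheng and Duchi [8] prove that majority voting, including among neighbors, strengthens surrogate consistency. These are the closest analyses we know. They do not control the effect of cleaning on an arbitrary misspecified hypothesis class when the classes overlap.

Selection bias is usually corrected after the fact, through importance weights computed from noise rates or density ratios [9, 10], or through an offset in a logistic model [11]. Inane et al. [12] select subsets that are faithful to one given training algorithm. We ask for one subset that is valid for every hypothesis class. Convex losses can be made robust to noise by modifying the loss [13, 14], whereas we modify only the data.

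Cancellation has familiar ingredients. Deleting nearby pairs with opposite labels derives from Tomek [15]. Subtracting a common cost from all predictions, and converting costs into sampling probabilities, are standard in cost-sensitive learning [16, 17]. Our contributions are the classification and its optimality consequences, the sharp analysis of the cut statistic, and the finite-sample bounds.

## 3 Neighborhood Rules for Weak Supervision

Fix $K\ge1$ and put $m=K+1$. A *rule* reads the pseudolabel $\hat Y_0$ of an example and the pseudolabels $\hat Y_1,\dots,\hat Y_K$ of its nearest covered neighbors. It outputs a training label $\tilde Y$, or $\varnothing$ to delete the example. It may randomize, use the order of the neighbors, and be tuned to the distribution.

Theorems 1 and 2 concern the classical large-sample limit with $K$ fixed:
$$X\sim\mu,\qquad \hat Y_0,\dots,\hat Y_K\mid X\ \text{ i.i.d. from }q(X).$$
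This limit needs no smoothness. With distance ties broken at random, the $j$-th neighbor satisfies $\mathbb E\|q(X_{(j)})-q(X)\|_1\to0$ for every distribution [18, Lemma 5.4].

Let $b_y=\mathbb P[\tilde Y=y]$, let $\beta=\sum_yb_y$ be the coverage, and let $Q_y$ be the law of $X$ given $\tilde Y=y$. Let $N_y$ count the occurrences of $y$ among all $m$ labels, and set $a_y(\nu)=\mathbb P[\tilde Y=y\mid N=\nu]$. Given $N$, the order of the labels is uniform and independent of $X$. Therefore
$$b_y\,dQ_y=A_y(q(x))\,d\mu,\qquad A_y(q)=\sum_\nu a_y(\nu)\binom m\nu q^\nu. \tag{1}$$

**Definition.** A rule is *safe* if every $b_y>0$ and, for all classifiers $f,g$,
$$\mathrm{err}_Q(f)\le\mathrm{err}_Q(g)\implies\mathrm{err}(f)\le\mathrm{err}(g).$$
Equivalently, in every hypothesis class, every minimizer of the selected error minimizes the true error.

**Cut statistic.** The edge weights of [1] tend to one in this limit. Using directed neighborhoods, as in their code, an example with pseudolabel $y$ has score
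$$Z=\frac{(m-N_y)-K(1-\pi_y)}{\sqrt{K\pi_y(1-\pi_y)}} .$$
The rule keeps the fraction $\beta$ with the lowest scores. We break ties at random.

**Cancellation.** Keep an example with pseudolabel $y$ with probability
$$1-\frac{\min_zN_z/\pi_z}{N_y/\pi_y}. \tag{2}$$
Then $a_y(\nu)=\nu_y/m-\pi_y\,r(\nu/m)$, so the deleted labels occur everywhere in the global proportions $\pi$. The coverage is
$$\beta_K=1-\mathbb E\,r(N/m).$$

For two equally frequent labels there is also a deterministic version. Read the labels outward, starting with the example's own, and *keep the example if its label always stays strictly ahead*. By Bertrand's ballot theorem, this rule has the same $a_y$ as (2).

### 3.1 Cancellation on a Finite Sample

Given $n$ i.i.d. covered examples, partition them into groups using the inputs alone, for instance by clustering any representation. Give example $i$ the weight $k_i$ in (2), computed from the label counts in its group and the empirical label frequencies $\hat\pi$. The weights can be used directly or as sampling probabilities. If a class is absent from the sample, or all weights vanish, the learner may output any member of its hypothesis class.

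## 4 Theoretical Results: Which Subsets Are Safe?

Proofs of the three theorems are in Appendix A.

### 4.1 The Tradeoff for Safe Rules

Call the distribution *rich* if $\mu$ has no atoms and no nonzero homogeneous polynomial of degree $m$ vanishes almost surely at $q(X)$. For two classes, the second condition says that $q(X)$ is not confined to $m$ or fewer values.

**Theorem 1.** *Fix any rich distribution.*

*(a) A rule with all $b_y>0$ is safe if and only if there are $\lambda>0$ and a function $h$ such that*
$$\frac{a_y(\nu)}{b_y}=\lambda\Big(\frac{\nu_y}{m\pi_y}-h(\nu)\Big)\quad\text{for all }y,\nu. \tag{3}$$
*In that case $\mathrm{adv}_Q(f)=\lambda\theta\,\mathrm{adv}(f)$ for every $f$. We call $\lambda$ the amplification.*

*(b) For each $\beta\in(0,1]$, the largest amplification of a safe rule with coverage $\beta$ is exactly*
$$\frac1{\max\{\beta,\beta_K\}},$$
*and it is attained without relabeling. Cancellation has $\lambda=1/\beta_K$. Every safe rule with this amplification has the same laws $Q_y$ as cancellation.*

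*(c) If $K\ge4$, the cut statistic is unsafe for every $\beta<1$, even with a separate threshold for each class.*

Richness is needed only for the converse statements. Cancellation is safe whenever $D>0$. Its coverage satisfies
$$\theta D\le\beta_K\le\theta D+\sigma/\sqrt m. \tag{4}$$
So the signal $\lambda\theta$ after cancellation tends to $1/D\ge1$ as $K$ grows, however noisy the label model is.

For fixed $\pi$, order $1/\theta^2$ neighbors therefore restore a constant signal. This order is necessary. With two equally frequent labels, $\beta_K=\mathbb E|N_1-N_2|/m$. Given $q$, this expectation is the Bernstein polynomial of a symmetric convex function, so it is smallest for fair coins. There it is at least $1/\sqrt{2m}$ by Khintchine's inequality. On rich distributions, every safe rule thus has $\lambda\le\sqrt{2m}$.

### 4.2 The Price of the Cut Statistic

For this subsection, let the labels be $\pm1$ with equal priors. Suppose there are no abstentions and $\hat Y$ flips $Y$ independently with probability $(1-\theta)/2$. Then $\mathrm{err}$ is the ordinary error. Define
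$$R_K=\max_{1/2\le a\le1}\ \frac{a}{1-a+a^{K+1}-(1-a)^{K+1}} .$$

**Theorem 2.** *For every such distribution, every $\beta\in(0,1]$, and every class $\mathcal F$, a minimizer $f\in\mathcal F$ of the zero-one loss on the distribution selected by the cut statistic satisfies*
$$\mathrm{err}(f)\le\max\{3,R_K\}\,\inf_{g\in\mathcal F}\mathrm{err}(g).$$
*Conversely, for every $\beta\in(0,1)$, the ratio $R_K$ is attained with $|\mathcal F|=2$.*

We have $R_K>3$ for $K\ge11$, so the constant is exact in that range. Also $R_K\sim K/\ln K$, and $R_{20}\approx4.74$ for the value of $K$ used in [1]. A small neighborhood therefore limits selection bias, however aggressively the data is filtered. The protection disappears as $K\to\infty$, which is the regime where the retained labels become Bayes optimal [6].

### 4.3 Finite-Sample Guarantees

We return to general $C$ and use the procedure of Section 3.1 with at most $n/m$ groups. Now $m$ is a lower bound on the average group size. Suppose that, for each $y$, the sets $\{f=y\}$ with $f\in\mathcal F$ have VC dimension at most $V\ge1$.

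For a group $G$, let $\bar q_G$ be the average of $q(X_i)$ over $G$, and let $d_G=\sum_{i\in G}\mathrm{TV}(q(X_i),\bar q_G)$. The quality of the partition enters through
$$\Delta=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{G:\ f\text{ not constant on }G}d_G\ \le\ \bar\Delta=\mathbb E\,\frac1n\sum_Gd_G .$$
A group contributes to $\Delta$ only if both the classifier and the label probabilities vary within it.

**Theorem 3.** *There are an absolute constant $c$ and a constant $c'$, depending only on $C$ and $\min_y\pi_y$, such that the following hold for $n\ge2$.*

*(a) From each pseudolabel class, draw $M$ examples with replacement, with probabilities proportional to $k_i$. Let $\hat f$ minimize the zero-one loss on these examples over $\mathcal F$. Then*
$$\mathbb E\,\mathrm{err}(\hat f)-\inf_{\mathcal F}\mathrm{err}\le c\Big(D+\frac{\sigma}{\theta\sqrt m}\Big)\sqrt{\frac VM}+\frac{c'}\theta\Big(\Delta+\sqrt{\frac{V\log n}n}\Big).$$

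*(b) Consider models $g$ with predictions $f_g\in\mathcal F$ and losses $\ell_g(x,y)\ge\mathbb 1[f_g(x)\ne y]$, such as cross-entropy in bits. Fix a model $g$ with $\ell_g\le B$ and true-label risk $L(g)=\frac1C\sum_y\int\ell_g(x,y)\,dP_y$. Let $\hat g$ be any model whose training loss $\sum_ik_i\ell_{\hat g}(X_i,\hat Y_i)/\hat\pi_{\hat Y_i}$ is at most that of $g$. Then*
$$\mathbb E\,\mathrm{err}(f_{\hat g})\le L(g)+\frac{B\sigma}{\theta\sqrt m}+\frac{c'B}\theta\Big(\bar\Delta+\sqrt{\frac{V\log n}n}\Big).$$

For every distribution, slowly refining grids give $\bar\Delta\to0$ and $m\to\infty$. Indeed, if $q$ is within mean total variation $\varepsilon$ of a function that is constant on finitely many cells, then grouping by those cells gives $\bar\Delta\le2\varepsilon$.

### 4.4 Discussion

**Where does using less data help?** First, weak labels are cheap and training is expensive. On $M$ random weak examples per class, the usual VC argument, as in [1], gives excess error of order $\theta^{-1}\sqrt{V/M}$. With a large pool and a good partition, Theorem 3(a) replaces $1/\theta$ by $D\le1$.

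Second, convex losses can fail on the full set. Long and Servedio [19] give, for logistic loss and any flip rate in $(0,1/2)$, a finitely supported distribution that is separable with a margin, but on which the homogeneous linear minimizer of the noisy risk has error $1/2$. Adding mirror images balances the classes without changing that risk. After grouping identical inputs, Theorem 3(b) gives error tending to zero with the same loss and the same model class.

**Is deletion better than relabeling?** Lang et al. found that relabeling by neighbors largely failed. Theorem 1 separates the two operations: a rule that only relabels has $\beta=1$, so safety forces $\lambda\le1$.

There is also a quantitative version that holds for every $K$. In the setting of Section 4.2, take a relabeling rule that treats the labels symmetrically. Suppose that, when $Y$ is a function of $X$, it raises label accuracy from $p>1/2$ to $p'>p$. Build a new problem with $\hat Y=Y$ and two regions of relative masses $2p'-1$ and $1$. In the first, labels are deterministic, $g$ is right, and $f$ is wrong. In the second, $f=-g$ is right with probability $p$. After relabeling, $f$ gains $2p'-1$ on the second region and loses at most that much on the first. So $f$ is a minimizer, although $\mathrm{err}(f)/\mathrm{err}(g)=2p'/p-1>1$.

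**Could the selected set simply have less class-conditional noise?** For two classes and a rich distribution, it cannot. If $Q_y$ is a mixture of the true classes, then it is a linear combination of the $\hat P_z$. Richness then forces $A_y$ to be linear on the whole simplex. Since $A_y\ge0$, the law $Q_y$ is a mixture of the $\hat P_z$, so the noise has not decreased. This is why the bound of [1] cannot just be applied again after selection.

## 5 Limitations, Societal Impact, and Conclusion

Neighbors in the end model's representation can remove label noise without changing the ranking of classifiers, and cancellation does so optimally. The cut statistic does change the ranking. In the symmetric binary case, its cost is a factor determined by $K$.

We have not run experiments, and worst-case safety need not give better benchmark accuracy. Theorems 1 and 2 describe a limit that may be approached slowly in high dimension. They do not cover rules that use distances or model confidence. Theorem 3 does not improve on exact zero-one minimization over the entire pool. With many classes, safety is restrictive, since cancellation acts only on neighborhoods that contain every label.

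Agreement filters remove the most data from subpopulations whose labels are least predictable. Cancellation also does this, but it preserves every region's contribution to the comparison between two classifiers, up to one common factor. It cannot repair labeling functions that violate Assumption 1.

## A Proofs from Section 4

### A.1 Proof of Theorem 1

**Part (a).** Note that
$$\mathrm{adv}_Q(f)=\frac1C\sum_y\int\Big(\mathbb 1[f=y]-\frac1C\Big)dQ_y .$$
This is unchanged when the same signed measure is added to every $Q_y$. If (3) holds, then (1) and $\mathbb E[N_y\mid X]=mq_y(X)$ show that $Q_y-\lambda\hat P_y$ does not depend on $y$. Hence $\mathrm{adv}_Q=\lambda\theta\,\mathrm{adv}$, and the rule is safe.

Conversely, suppose the rule is safe, and let
$$\Gamma=\{(\mathrm{adv}_Q(f),\mathrm{adv}_{\hat P}(f)):f\text{ measurable}\}.$$
This set is convex. To see this, write the difference between the points of $f$ and $g$ as the integral of an $\mathbb R^2$-valued function against the atomless measure $\mu$. By Lyapunov's convexity theorem, for each $t\in[0,1]$ some set $E$ carries exactly $t$ times that integral. The classifier equal to $f$ on $E$ and to $g$ elsewhere gives the required convex combination.

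Safety makes the second coordinate on $\Gamma$ a nondecreasing function of the first. So $\Gamma$ contains no vertical segment, and by convexity it lies in a nonvertical line. Constant classifiers give the origin. The second coordinate is not identically zero, since $q$ is not almost surely constant. Thus $\mathrm{adv}_Q=\lambda\,\mathrm{adv}_{\hat P}$ for some $\lambda>0$.

Apply this to classifiers that predict $y$ on an arbitrary set and $z$ elsewhere. We get $Q_y-Q_z=\lambda(\hat P_y-\hat P_z)$. By (1), the polynomial
$$\sum_\nu\Big[\frac{a_y(\nu)}{b_y}-\frac{a_z(\nu)}{b_z}-\lambda\Big(\frac{\nu_y}{m\pi_y}-\frac{\nu_z}{m\pi_z}\Big)\Big]\binom m\nu q^\nu$$
vanishes almost surely at $q(X)$. By richness every bracket is zero, which is (3).

**Part (b).** Since $a_y\ge0$, equation (3) gives $h(\nu)\le r(\nu/m)$. Taking expectations in (3),
$$1=\lambda(1-\mathbb Eh(N))\ge\lambda\beta_K .$$
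Equality forces $h(N)=r(N/m)$ almost surely, and this determines the $Q_y$.

Next take the unanimous count $\nu=me_y$. There $h(\nu)\le0$ and $a_y(\nu)\le1$, so $1/b_y\ge\lambda/\pi_y$. Summing $b_y\le\pi_y/\lambda$ over $y$ gives $\lambda\beta\le1$.

For attainment, apply cancellation with probability $\tau$, and otherwise keep the example. Then $a_y(\nu)=\nu_y/m-\tau\pi_yr(\nu/m)$ and $b_y=\pi_y\beta$, where $\beta=1-\tau(1-\beta_K)$. So (3) holds with $\lambda=1/\beta$, which covers $\beta\ge\beta_K$. For smaller $\beta$, subsample the output of cancellation uniformly.

**Part (c).** The cut statistic has $a_y(\nu)=(\nu_y/m)s_y(\nu_y)$. Here $s_y:\{1,\dots,m\}\to[0,1]$ is nondecreasing, and $0<s_y(j)<1$ for at most one $j$.

Suppose the rule is safe. If some $\nu_z=0$, then (3) for $z$ gives $h(\nu)=0$. Taking $\nu=me_y$ yields $\lambda b_y=\pi_ys_y(m)$. With $t_y=s_y/s_y(m)$, equation (3) becomes
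$$h(\nu)=\frac{\nu_y\,(1-t_y(\nu_y))}{m\pi_y}\qquad\text{whenever }\nu_y\ge1. \tag{5}$$
It suffices to show that every $t_y\equiv1$. Then each $s_y$ is a positive constant, so $s_y\equiv1$ and $\beta=1$.

If $C\ge3$, every value of $\nu_y$ occurs in a count vector with a zero coordinate. So (5) gives $t_y\equiv1$.

If $C=2$, then (5) shows that $t_1(j)<1$ if and only if $t_2(m-j)<1$, for $0<j<m$. Suppose, say, that $t_1\not\equiv1$. This equivalence and monotonicity give, in turn,
$$t_1(1)<1,\qquad t_2(m-1)<1,\qquad t_2(1)<1,\qquad t_1(m-1)<1 .$$
Thus both $s_y(m-1)<1$, and so $s_y(j)=0$ for all $j\le m-2$. Since $m\ge5$, equation (5) now gives $\nu_1/\pi_1=\nu_2/\pi_2$ at both $\nu=(2,m-2)$ and $\nu=(3,m-3)$. This is impossible. ∎

**Proof of (4).** Concavity of $r$ gives $\mathbb E\,r(N/m)\le\mathbb E\,r(q(X))=1-\theta D$. For the other direction,
$$r(q)-r(N/m)\le\Big(\sum_y\frac{(N_y/m-q_y)^2}{\pi_y^2}\Big)^{1/2}.$$
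Since $\mathrm{Var}(N_y\mid X)\le mq_y(X)$, the right side has expectation at most $\sigma/\sqrt m$. ∎

### A.2 Proof of Theorem 2

Encode deletion as $\tilde Y=0$. Both labels have the same nondecreasing keep probability $s$. Given $j$ positive labels among the $m$, the mean output is
$$e(j)=\tfrac jm\,s(j)-\tfrac{m-j}m\,s(m-j).$$
This is nondecreasing, and $e(m-j)=-e(j)$. Let $W(v)$ be the mean output when the labels are i.i.d. with mean $v$. Then $W$ is odd and nondecreasing, with $W(1)=s(m)>0$. Put $U(z)=(\frac{1+z}2)^m-(\frac{1-z}2)^m$.

**Lemma 1.** *For $z,v\in[0,1]$, $W(zv)\ge U(z)W(v)$.*

*Proof.* Generate each label as a sign of mean $z$ times an independent sign of mean $v$. Let $\tilde e(j)$ be the mean output given that $j$ of the first signs are positive. The number of positive labels is stochastically nondecreasing in $j$. So $\tilde e$ is nondecreasing, and $\tilde e(m)=W(v)=-\tilde e(0)$. Let $p_j$ be the $\mathrm{Binomial}(m,\frac{1+z}2)$ probabilities. Summation by parts gives
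$$2W(zv)=W(zv)-W(-zv)=\sum_{k=1}^m\big(\tilde e(k)-\tilde e(k-1)\big)\sum_{j\ge k}(p_j-p_{m-j}).$$
In the inner sum, the terms with $k\le j\le m-k$ cancel. The rest have $j>m/2$ and are nonnegative, and they include $p_m-p_0=U(z)$. The increments of $\tilde e$ sum to $2W(v)$, which proves the claim. ∎

**Upper bound.** Let $w(t)=W(\theta t)$, which is positive for $t>0$ by Lemma 1. Put $R=\max\{3,R_K\}$ and $\omega=\frac{R-1}{R+1}\ge\frac12$. Substituting $a=\frac{1+z}2$ in the inequality $R\ge R_K$ gives
$$z-\omega\le(1+\omega)U(z)\qquad(0\le z\le1).$$
We claim that
$$(t-\omega)\,w(u)\le(u+\omega)\,w(t)\qquad(0<t,u\le1). \tag{6}$$
If $u\le t$, this follows from $t-\omega\le\omega$ and $w(u)\le w(t)$. If $t<u$, put $z=t/u$ and use Lemma 1:
$$\frac{t-\omega}{u+\omega}=\frac{z-\omega/u}{1+\omega/u}\le\frac{z-\omega}{1+\omega}\le U(z)\le\frac{w(t)}{w(u)} .$$

Let $\Lambda=\inf_{0<u\le1}(u+\omega)/w(u)\ge0$. Then
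$$t-\omega\le\Lambda w(t)\qquad(-1\le t\le1). \tag{7}$$
For $t>0$ this follows from (6). For $t\le0$ it follows from the definition of $\Lambda$ and the oddness of $w$.

Now let $f$ have selected loss at most that of $g$, and put $T=g(X)\,\mathbb E[Y\mid X]$. The comparison of selected losses says that $\mathbb E[\mathbb 1_{f\ne g}\,w(T)]\le0$. The region where $f=g$ contributes nonpositively to $\mathrm{err}(f)-R\,\mathrm{err}(g)$. Hence, by (7),
$$\mathrm{err}(f)-R\,\mathrm{err}(g)\le\mathbb E\Big[\mathbb 1_{f\neq g}\Big(\frac{1+T}2-R\,\frac{1-T}2\Big)\Big]=\frac{R+1}2\,\mathbb E[\mathbb 1_{f\ne g}(T-\omega)]\le0 .$$

**Lower bound.** Let $a$ attain $R_K$, put $u=a^m-(1-a)^m$, and take $0<\varepsilon\le\min\{1-\beta,1/3\}$. Let $\hat Y=Y$. Use three disjoint regions, each split evenly between the two Bayes labels:

| Mass | Probability of the Bayes label | $f$ predicts | $g$ predicts |
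|---|---|---|---|
| $\varepsilon$ | $a$ | other label | Bayes label |
| $\varepsilon u$ | $1$ | Bayes label | other label |
| remainder | $1$ | Bayes label | Bayes label |

At least a fraction $1-\varepsilon\ge\beta$ of the neighborhoods are unanimous. So the rule keeps a uniform subsample of the unanimous ones. The selected losses of $f$ and $g$ are proportional to $\varepsilon a^m$ and $\varepsilon(1-a)^m+\varepsilon u$, which are equal. Their true errors are $\varepsilon a$ and $\varepsilon(1-a+u)$, with ratio $R_K$. Slightly enlarging the second region makes $f$ the unique minimizer, with ratio arbitrarily close to $R_K$.

**Size of $R_K$.** For $a\ge1/2$, the difference $a^m-(1-a)^m$ is nonincreasing in $m\ge1$, so $R_K$ is nondecreasing. Taking $a=0.82$ gives $R_{11}>3$. The function $1-a+a^m$ is minimized at $a=m^{-1/K}\to1$, where it equals $(1+o(1))\ln m/m$. Since $(1-a)^m\le2^{-m}$, we obtain $R_K\sim K/\ln K$. ∎

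### A.3 Proof of Theorem 3

Write $\pi_*=\min_y\pi_y$. The constant $c'$ may change from line to line. For a function $\psi(x,y)$, put $\bar\psi(x)=\frac1C\sum_y\psi(x,y)$ and
$$\mathrm{sel}(\psi)=\frac1{Cn}\sum_i\frac{k_i\,\psi(X_i,\hat Y_i)}{\hat\pi_{\hat Y_i}} .$$
Set $\mathrm{sel}=0$ if a class is absent from the sample.

Let $N_{G,y}$ be the label counts in group $G$. Let $\Psi_{G,y}$ be the average of $\psi(X_i,y)$ over the members of $G$ with pseudolabel $y$. Define
$$h_G=\min_y\frac{N_{G,y}}{\pi_y},\qquad T_G(\psi)=\frac{h_G}C\sum_y\Psi_{G,y},$$
with $T_G=0$ if $h_G=0$, and
$$\mathrm{sel}^\circ(\psi)=\frac1{Cn}\sum_i\frac{\psi(X_i,\hat Y_i)}{\pi_{\hat Y_i}}-\frac1n\sum_GT_G(\psi). \tag{8}$$

By (2), $\mathrm{sel}$ is the same expression with $\hat\pi$ in place of $\pi$. Let $\delta=\max_y|\hat\pi_y/\pi_y-1|$, so that $\mathbb E\delta\le\sigma/\sqrt n$. If $|\psi|\le B$, the replacement changes the first term of (8) by at most $B\delta$. It changes $h_G$ by at most $\delta\min_yN_{G,y}/\hat\pi_y\le\delta|G|$. Therefore
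$$|\mathrm{sel}(\psi)-\mathrm{sel}^\circ(\psi)|\le2B\delta. \tag{9}$$
This also holds when a class is absent, since then $\delta\ge1$ and $|\mathrm{sel}^\circ(\psi)|\le B(1+\delta)$.

Let $\mathbb E_X$ denote expectation given all the inputs. Given the inputs, the groups are fixed and the labels are independent. Let $\bar h_G$ be the mean that $h_G$ would have if the labels in $G$ were i.i.d. from $\bar q_G$.

**Lemma 2.** *Let $|\psi|\le B$.*

1. *Changing one label changes $T_G(\psi)$ by at most $3B/\pi_*$.*
2. $\big|\mathbb E_XT_G(\psi)-\frac{\bar h_G}{|G|}\sum_{i\in G}\bar\psi(X_i)\big|\le3Bd_G/\pi_*$.
3. *Both $\mathbb E_Xh_G$ and $\bar h_G$ are at least $|G|\,r(\bar q_G)-\epsilon_G$, where $\epsilon_G\ge0$ and $\mathbb E\sum_G\epsilon_G\le n\sigma/\sqrt m$.*

*Proof.* (1) Change a label from $y$ to $z$. Then $h_G$ changes by at most $1/\pi_*$, which settles the case where either value of $h_G$ is zero. Otherwise, in terms of the old counts, $\Psi_{G,y}$ changes by at most $2B/N_{G,y}$ and $\Psi_{G,z}$ by at most $2B/N_{G,z}$. The old $h_G$ is at most $\min(N_{G,y},N_{G,z})/\pi_*$. So the total change is at most $B/\pi_*+4B/(C\pi_*)\le3B/\pi_*$.

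(2) Couple the labels with i.i.d. labels from $\bar q_G$ so that they differ in $d_G$ places in expectation, and apply (1). For i.i.d. labels, given the counts, the members labeled $y$ form a uniform subset of $G$ of the given size. So, when all counts are positive, $\Psi_{G,y}$ has conditional mean $|G|^{-1}\sum_{i\in G}\psi(X_i,y)$.

(3) Under either law, $N_{G,y}$ has mean $|G|\bar q_{G,y}$ and variance at most its mean. As in the proof of (4), we may take $\epsilon_G^2=\sum_{i\in G}\sum_yq_y(X_i)/\pi_y^2$. Then $\mathbb E\sum_G\epsilon_G^2=n\sigma^2$. There are at most $n/m$ groups, so the Cauchy–Schwarz inequality finishes the proof. ∎

For a classifier $f$, let $\psi_f(x,y)=\mathbb 1[f(x)\ne y]-\kappa$. Then $|\psi_f|\le1$ and $\bar\psi_f=0$. Put
$$\xi=\sup_{f\in\mathcal F}\big|\mathrm{sel}(\psi_f)-\theta(\mathrm{err}(f)-\kappa)\big| .$$

**Lemma 3.** $\mathbb E\xi\le c'\big(\Delta+\sqrt{V\log n/n}\big)$.

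*Proof.* By (9), we may work with $\mathrm{sel}^\circ$. The first term of (8) is an i.i.d. average with mean $\theta(\mathrm{err}(f)-\kappa)$. By the VC inequality, its expected uniform deviation is at most $c'\sqrt{V/n}$.

For the second term, $T_G(\psi_f)=0$ whenever $f$ is constant on $G$. For the other groups, Lemma 2(2) gives $|\mathbb E_XT_G(\psi_f)|\le3d_G/\pi_*$. So the conditional means contribute at most $3\Delta/\pi_*$.

By Lemma 2(1) and McDiarmid's inequality, $\frac1n\sum_G(T_G-\mathbb E_XT_G)$ is conditionally sub-Gaussian with variance proxy $c'/n$ for each $f$. By Sauer's lemma, $\mathcal F$ induces at most $(n+1)^{CV}$ labelings of the inputs. The expected maximum absolute deviation is therefore at most $c'\sqrt{V\log n/n}$. ∎

**Part (a).** Let $\hat\beta=\mathrm{sel}(1)$. By (2), the weight deleted from each group is divided among the classes in proportions $\hat\pi$. So class $y$ retains total weight $n\hat\pi_y\hat\beta$. When $\hat\beta>0$, it follows that $\kappa+\mathrm{sel}(\psi_f)/\hat\beta$ is the balanced error of $f$ on the distribution we sample from.

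For any fixed $f\in\mathcal F$, the VC inequality applied to the $M$ draws from each class gives
$$\mathbb E\big[\mathrm{sel}(\psi_{\hat f})-\mathrm{sel}(\psi_f)\big]\le\min\{1,c\sqrt{V/M}\}\,\mathbb E\hat\beta .$$
The event $\hat\beta=0$ contributes zero to both sides. By concavity, $|G|\,r(\bar q_G)\ge\sum_{i\in G}r(q(X_i))$. So (8), (9), and Lemma 2(3) give
$$\mathbb E\hat\beta\le\theta D+\sigma/\sqrt m+2\sigma/\sqrt n .$$
Finally,
$$\theta\big(\mathrm{err}(\hat f)-\mathrm{err}(f)\big)\le\mathrm{sel}(\psi_{\hat f})-\mathrm{sel}(\psi_f)+2\xi .$$
Taking expectations and applying Lemma 3 proves (a).

**Part (b).** Let $\psi=\ell_g-\kappa$. Since $\ell_g$ dominates the zero-one loss, we have $B\ge1$, $|\psi|\le B$, and $\bar\psi\ge0$. The choice of $\hat g$ gives
$$\theta\big(\mathrm{err}(f_{\hat g})-\kappa\big)\le\mathrm{sel}(\ell_{\hat g}-\kappa)+\xi\le\mathrm{sel}(\psi)+\xi. \tag{10}$$

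We bound the two terms of (8). Since $S\le\hat P_y$ for every $y$, we have $dS\le r(q)\,d\mu$. Hence the first term has mean
$$\theta(L(g)-\kappa)+\int\bar\psi\,dS\le\theta(L(g)-\kappa)+\int\bar\psi\,r(q)\,d\mu .$$
For the second, use Lemma 2(2), Lemma 2(3), and $|r(p)-r(p')|\le\mathrm{TV}(p,p')/\pi_*$. These give
$$\mathbb E_XT_G(\psi)\ge\sum_{i\in G}r(q(X_i))\,\bar\psi(X_i)-B\epsilon_G-4Bd_G/\pi_* .$$
Sum over groups, divide by $n$, and take expectations. The two integrals $\int\bar\psi\,r(q)\,d\mu$ cancel in (8), and (9) yields
$$\mathbb E\,\mathrm{sel}(\psi)\le\theta(L(g)-\kappa)+\frac{B\sigma}{\sqrt m}+\frac{4B\bar\Delta}{\pi_*}+\frac{2B\sigma}{\sqrt n}.$$
Substituting into (10) and applying Lemma 3, with $\Delta\le\bar\Delta$, proves (b). ∎
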